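\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{A Short Proof of SQ Lower Bounds for Agnostically Learning\\
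Halfspaces and ReLUs under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane and Zarifis proved that Statistical Query (SQ) algorithms need complexity
$d^{\poly(1/\eps)}$ to fit a halfspace or a ReLU within $\opt+\eps$ when the examples are standard
Gaussian in $\R^d$. We give a short, self-contained proof of both lower bounds. A scaled Gaussian is
almost uniform modulo one, and a small correction makes it exactly uniform. Adding $k$ corrected
coordinates modulo one gives $\binom dk$ Boolean functions that are exactly orthogonal, like parities.
Each is constant on a slab, and therefore correlates with a halfspace and, up to sign, with a ReLU.
The proof uses no moment matching, orthogonal polynomials, duality or packing of directions.
\end{abstract}

\section{Introduction}

\subsection{Background and Problem Motivation}

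An agnostic learner receives examples with arbitrary labels and must predict almost as well as the best
function in a given class. This paper concerns two such classes. A \emph{halfspace} is a function
$\bx\mapsto\sign(\dotp{\bv}{\bx}+\theta)$, where $\bv\in\R^d$, $\theta\in\R$ and $\sign(0)=1$.
A \emph{ReLU} is a function $\bx\mapsto\relu(\dotp{\bv}{\bx}+\theta)$, where $\relu(t)=\max\{0,t\}$.

\begin{problem}[Agnostically Learning Halfspaces]\label{prob:LTF}
The pair $(\bx,y)\in\R^d\times\{\pm1\}$ has an unknown distribution with
$\bx\sim\normal(\mathbf 0,\mathbf I)$. Find $h:\R^d\to\{\pm1\}$ with $\pr[h(\bx)\ne y]\le\opt+\eps$,
where $\opt$ is the infimum of this error over halfspaces.
\end{problem}

\begin{problem}[ReLU Regression]\label{prob:ReLU}
The pair $(\bx,y)\in\R^d\times\R$ has an unknown distribution with
$\bx\sim\normal(\mathbf 0,\mathbf I)$. Find $h:\R^d\to\R$ with $\E[(h(\bx)-y)^2]\le\opt+\eps$,
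where $\opt$ is the infimum of this loss over ReLUs.
\end{problem}

There are algorithms running in time $d^{O(1/\eps^2)}$ for the first problem~\cite{KKMS08,DKN10} and
$d^{\poly(1/\eps)}$ for the second~\cite{DGKKS20}. Diakonikolas, Kane and Zarifis~\cite{DKZ20} showed
that this form of complexity is unavoidable for SQ algorithms. They build univariate Boolean functions
with many vanishing moments, using a differential equation, compactness and Legendre polynomials, and
hide these functions in a random direction by the method of~\cite{DKS17}. Goel, Gollakota and
Klivans~\cite{GGK20} independently obtained similar bounds by a boosting reduction from lower bounds for
neural networks.

Later proofs also go through moment matching. Diakonikolas, Kane, Pittas and Zarifis~\cite{DKPZ21}
obtain the hard function from infinite-dimensional LP duality. Combined with an approximation theorem of
Ganzburg~\cite{Gan02}, this gives the optimal bound $d^{\Omega(1/\eps^2)}$ for halfspaces. Diakonikolas
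and Kane~\cite{DK26} recently replaced the approximation theorem by an explicit construction, which they
combine with duality and a general hidden-direction lower bound.

On the Boolean cube none of these tools is needed, because parities are orthogonal and correlate with
majorities~\cite{KKMS08}. Carrying parities over to Gaussian space, however, gave only
$d^{\Omega(\log(1/\eps))}$~\cite{KK14}. This suggests looking for a better substitute.
\begin{center}
\emph{Does Gaussian space contain an orthogonal family, as simple as the parities,\\
whose members correlate well with halfspaces and ReLUs?}
\end{center}
We construct such a family and deduce both theorems of~\cite{DKZ20} from it. The model of computation
is due to Kearns~\cite{Kea98}.

\begin{definition}[STAT Oracle]
Suppose that the labels lie in $[-1,1]$. Given a measurable query $q:\R^d\times[-1,1]\to[-1,1]$, the
oracle $\STAT(\tau)$ returns a number within $\tau$ of $\E[q(\bx,y)]$.
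\end{definition}

An SQ algorithm sees the distribution only through this oracle. It may be adaptive and randomized, and
we require only that it succeed with probability $1/2$ against every valid oracle.

\subsection{Our Results and Techniques}

The next two statements are Theorems 1.4 and 1.5 of~\cite{DKZ20}, each followed by the larger exponent
that our proof gives.

\begin{theorem}\label{thm:LTF}
There is a constant $c>0$ such that, whenever $d^{-c}\le\eps\le1/4$, every SQ algorithm for
Problem~\ref{prob:LTF} needs at least $d^{c/\eps}$ queries to $\STAT(d^{-c/\eps})$.
The same holds with $c/\eps$ replaced by $c/(\eps^2\ln(1/\eps))$.
\end{theorem}

\begin{theorem}\label{thm:ReLU}
There are constants $c,c'>0$ such that, whenever $d^{-c}\le\eps\le1/8$, every SQ algorithm for
Problem~\ref{prob:ReLU} needs at least $d^{c/\eps^{c'}}$ queries to $\STAT(d^{-c/\eps^{c'}})$.
The same holds with $c/\eps^{c'}$ replaced by $c/(\sqrt\eps\,\ln(1/\eps))$.
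\end{theorem}

\paragraph{Discussion.}
Both theorems allow arbitrary hypotheses, and the hard instances have deterministic $\pm1$ labels.
An upper bound on $\eps$ is implicit in~\cite{DKZ20}: with labels in $[-1,1]$, neither problem requires
any query when $\eps\ge1$, and the proofs there take $\eps=1/(4k)$ and $\eps=o(1/\poly(k))$ for an
integer $k\ge1$.

Our contribution is the proof, since stronger bounds are known~\cite{DKPZ21}.
Appendix~\ref{app:log}, which the theorems do not depend on, removes the logarithms from the exponents.
We do not recover the $2^{d^{\Omega(1)}}$ query count of~\cite{GGK20,DKPZ21}, which is not part of the
theorems of~\cite{DKZ20}.

\paragraph{Technical Overview.}
Let $s$ be a square wave of period one, and consider the functions $s(\sigma\sum_{i\in S}x_i)$ for sets
$S$ of $k$ coordinates. If each $\sigma x_i$ were uniform modulo one, these functions would be
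orthogonal, since averaging over any one coordinate in $S$ would give zero. For Gaussian $x_i$ this is
only approximately true. The error does not decrease with $d$, so it is too large for queries of
tolerance $d^{-c/\eps}$ when $\eps$ is fixed.

We remove the error in each coordinate separately. Applying to $\sigma x_i\bmod 1$ its own distribution
function makes it exactly uniform, and moves it by at most $e^{-\sigma^2}$. For $\sigma^2=\ln(8k)$ the
whole sum moves by at most $1/8$, so the wave is still constant on a slab of width about
$1/\sqrt{k\ln k}$. The indicator of this slab is an average of two halfspaces, and a tent function
supported on it is a combination of three ReLUs. These two identities give the correlations we need.

\paragraph{Related Work.}
Song, Vempala, Wilmes and Xie~\cite{SVWX17} used the approximate orthogonality of nearly periodic
functions of subset sums to prove SQ lower bounds for neural networks. The closest instances to ours are
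the square waves that Diakonikolas, Kane and Ren~\cite{DKR23} used to prove cryptographic hardness of
Problems~\ref{prob:LTF} and~\ref{prob:ReLU}; see also~\cite{Tie23}. We take from~\cite{DKR23} the
argument with two halfspaces bounding a slab, and the rescaling of a correlated ReLU. Sums of Gaussians
modulo one are also the basis of the moment-matching construction in~\cite{DK26}. Orthogonal families of
juntas were used for agnostic SQ lower bounds in~\cite{DFTWW15}. The near-uniformity of a Gaussian modulo
one is classical, and is familiar from lattice smoothing~\cite{MR07}. The step we add is the
coordinatewise correction, which makes the waves exactly orthogonal.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\{t\}$ for the fractional part of $t$. Throughout,
$\bx\sim\normal(\mathbf 0,\mathbf I)$, and $\E[fg]$ abbreviates the \emph{correlation}
$\E[f(\bx)g(\bx)]$. Two functions are \emph{orthogonal} if their correlation is zero. The density of
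$\normal(0,1)$ is $\phi$; it exceeds $1/3$ on $[-1/2,1/2]$. The \emph{target} $F$ is the distribution
of $(\bx,F(\bx))$.

\paragraph{Orthogonality and Statistical Queries.}
The following lemma is the standard SQ lower bound for orthogonal families~\cite{BFJKMR94,Szo09}, with
our parameters filled in.

\begin{lemma}\label{lem:sq}
Let $d^{-1/16}\le\eps\le1/4$ and $1\le k\le\eps^{-2}$. Let $\F$ be a finite family of at least $d^{k/2}$
pairwise orthogonal functions $\R^d\to\{\pm1\}$. An SQ algorithm that, for every target $F\in\F$, finds
$h:\R^d\to[-1,1]$ with $\E[hF]\ge\eps/2$ needs at least $d^{k/8}$ queries to $\STAT(d^{-k/8})$.
\end{lemma}

\begin{proof}
Put $M=d^{k/8}$. Then $|\F|\ge M^4$ and $M\ge\eps^{-2}\ge16$, so $1/M<\eps/2$. For $y=\pm1$, each query
has the form $q(\bx,y)=a(\bx)+y\,b(\bx)$ with $|b|\le1$. Let the oracle for $F$ answer $\E[a]$ when
$|\E[bF]|\le1/M$, and answer exactly otherwise. This is a valid $\STAT(1/M)$ oracle.

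Suppose that the algorithm makes at most $Q$ queries. Fix its random bits, and run it with every query
answered by $\E[a]$. This run does not depend on $F$. It produces at most $Q+1$ functions
$b_1,\dots,b_Q,h$, all bounded by $1$. By Bessel's inequality, each of them has absolute correlation
above $1/M$ with at most $M^2$ members of $\F$. On every remaining target, the algorithm follows this
very run and fails. Averaging over the random bits gives $(Q+1)M^2\ge|\F|/2$, so $Q\ge M^2/2-1\ge M$.
\end{proof}

In the range of the lemma $k\le\sqrt d$, so a family of size $\binom dk\ge(d/k)^k\ge d^{k/2}$ is large
enough. Note also that a lower bound of $M$ queries to $\STAT(1/M)$ implies the same bound for every
smaller $M$.

\section{SQ Lower Bound for Agnostically Learning Halfspaces}

One construction serves for both theorems.

\begin{proposition}\label{prop:family}
Let $1\le k\le d$ and $w_k=1/(8\sqrt{k\ln(8k)})$. There is a family $\F_k$ of $\binom dk$ pairwise
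orthogonal functions $\R^d\to\{\pm1\}$ such that each $F\in\F_k$ equals $1$ on a slab
$\{\bx:|\dotp{\bv}{\bx}|\le w_k\}$, where $\bv$ is a unit vector depending on $F$.
\end{proposition}

We first deduce the theorem for halfspaces.

\begin{proof}[Proof of Theorem~\ref{thm:LTF}]
Take $c\le1/16$. Suppose first that $w_1\ge8\eps$. Let $k$ be the largest integer with $w_k\ge8\eps$,
that is, with $k\ln(8k)\le(64\eps)^{-2}$. Then $k\le\eps^{-2}$ and $k=\Omega(\eps^{-2}/\ln(1/\eps))$.

Fix $F\in\F_k$, and write $w=w_k$ and $z=\dotp{\bv}{\bx}\sim\normal(0,1)$. The sum
$\sign(w+z)+\sign(w-z)$ equals $2$ on the slab and $0$ elsewhere. Hence
\begin{equation}\label{eq:slab}
\E[F\,\sign(w+z)]+\E[F\,\sign(w-z)]=2\,\pr[|z|\le w]\ge w .
\end{equation}
One of these two halfspaces has correlation at least $w/2\ge4\eps$ with $F$, so $\opt\le1/2-2\eps$.
A successful learner therefore has error at most $1/2-\eps$, which means $\E[hF]\ge2\eps$. By
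Lemma~\ref{lem:sq}, it needs $d^{k/8}$ queries to $\STAT(d^{-k/8})$.

If $w_1<8\eps$, then $\eps$ exceeds an absolute constant, and it suffices to apply Lemma~\ref{lem:sq}
with $k=1$ to the $d$ orthogonal targets $\sign(x_i)$. These have $\opt=0\le1/2-2\eps$.

In both cases the exponent $k/8$ is at least $c/(\eps^2\ln(1/\eps))\ge c/\eps$ for a small constant $c$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:family}}

The next lemma is the correction applied to each coordinate.

\begin{lemma}\label{lem:uniform}
For every $\sigma\ge1$ there is a continuous $u:\R\to\R$ such that $|u(t)-\sigma t|\le e^{-\sigma^2}$
for all $t$, and $u(z)$ is uniform modulo one when $z\sim\normal(0,1)$.
\end{lemma}

\begin{proof}
The density of $\{\sigma z\}$ on $[0,1)$ is the smooth $1$-periodic function
$p(t)=\sigma^{-1}\sum_{m\in\Z}\phi((t+m)/\sigma)$. Its Fourier coefficients are
$\E[e^{-2\pi\mathrm{i}n\sigma z}]=e^{-2\pi^2n^2\sigma^2}$, so
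\[
|p(t)-1|\le2\sum_{n\ge1}e^{-2\pi^2n^2\sigma^2}\le4e^{-2\pi^2\sigma^2}\le e^{-\sigma^2}.
\]
Let $P(t)=\int_0^tp$ and $u(t)=P(\sigma t)$. Since $P(t+1)=P(t)+1$, the difference $P(t)-t$ is
$1$-periodic, and it is therefore bounded by $e^{-\sigma^2}$ in absolute value. For the same reason,
$u(z)\equiv P(\{\sigma z\})$ modulo one. This last variable is uniform, because on $[0,1]$ the function
$P$ is the continuous distribution function of $\{\sigma z\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Let $s(t)=\sign(\cos2\pi t)$. This function is $1$-periodic, has mean zero over a period, and equals $1$
on $[-1/4,1/4]$. Take $u$ from Lemma~\ref{lem:uniform} with $\sigma=\sqrt{\ln(8k)}$, so that
$|u(t)-\sigma t|\le1/(8k)$. For each $S\subseteq[d]$ of size $k$, define
\[
F_S(\bx)=s\Big(\sum_{i\in S}u(x_i)\Big).
\]

If $S\ne T$, choose $j\in S\setminus T$ and fix all coordinates except $x_j$. Then $F_T$ is constant,
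while $F_S$ has mean zero because $u(x_j)$ is uniform modulo one. Thus $\E[F_SF_T]=0$.

Let $\bv$ be the indicator vector of $S$ divided by $\sqrt k$. If $|\dotp{\bv}{\bx}|\le w_k$, then
\[
\Big|\sum_{i\in S}u(x_i)\Big|\le\sigma\sqrt k\,w_k+k\cdot\frac1{8k}=\frac14 ,
\]
and so $F_S(\bx)=1$.
\end{proof}

\section{SQ Lower Bound for ReLU Regression}

We use the same family, with a tent function in place of the indicator of the slab.

\begin{proof}[Proof of Theorem~\ref{thm:ReLU}]
Take $c\le1/16$. Suppose first that $w_1^4\ge512\eps$. Let $k$ be the largest integer with
$w_k^4\ge512\eps$, that is, with $k\ln(8k)\le(2^{21}\eps)^{-1/2}$. Then $k\le\eps^{-2}$ and
$k=\Omega(\eps^{-1/2}/\ln(1/\eps))$.

Fix $F\in\F_k$, and again write $w=w_k$ and $z=\dotp{\bv}{\bx}$. The function
$\relu(z+w)-2\,\relu(z)+\relu(z-w)$ equals $\max\{0,w-|z|\}$, which vanishes outside the slab. Hence
\begin{equation}\label{eq:tent}
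\E\big[F\cdot\big(\relu(z+w)-2\,\relu(z)+\relu(z-w)\big)\big]=\E[\max\{0,w-|z|\}]\ge w^2/4 .
\end{equation}
One of the three ReLUs, call it $r$, therefore satisfies $|\E[Fr]|\ge\gamma$, where $\gamma=w^2/16$.
Replace $F$ by $-F$ if necessary, so that $\E[Fr]\ge\gamma$; the family remains orthogonal. We have
$\E[r^2]^{1/2}\le1/\sqrt2+w\le1$. Since $\gamma r$ is also a ReLU,
\[
\opt\le\E[(\gamma r-F)^2]\le\gamma^2-2\gamma^2+1\le1-2\eps .
\]
A successful learner thus returns $h$ with loss at most $1-\eps$. Clipping $h$ to $[-1,1]$ does not
increase its loss, and after clipping
\[
1-\eps\ge\E[(h-F)^2]\ge1-2\,\E[hF].
\]
So $\E[hF]\ge\eps/2$, and by Lemma~\ref{lem:sq} the learner needs $d^{k/8}$ queries to
$\STAT(d^{-k/8})$.

If $w_1^4<512\eps$, then $\eps$ exceeds an absolute constant, and we use $k=1$ and the targets
$\sign(x_i)$. The function $\relu(x_i)$ has loss $3/2-\sqrt{2/\pi}<3/4\le1-2\eps$, so the same
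argument applies.

In both cases $k/8=\Omega(\eps^{-1/2}/\ln(1/\eps))$. This proves the theorem, with $c'=1/3$, say.
\end{proof}

\begin{thebibliography}{DKPZ21}

\bibitem[BFJ+94]{BFJKMR94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich.
Weakly learning DNF and characterizing statistical query learning using Fourier analysis.
In \emph{STOC}, 1994.

\bibitem[DFT+15]{DFTWW15}
D.~Dachman-Soled, V.~Feldman, L.-Y.~Tan, A.~Wan, and K.~Wimmer.
Approximate resilience, monotonicity, and the complexity of agnostic learning.
In \emph{SODA}, 2015. arXiv:1405.5268.

\bibitem[DGK+20]{DGKKS20}
I.~Diakonikolas, S.~Goel, S.~Karmalkar, A.~Klivans, and M.~Soltanolkotabi.
Approximation schemes for ReLU regression. In \emph{COLT}, 2020.

\bibitem[DK26]{DK26}
I.~Diakonikolas and D.~M.~Kane.
Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.

\bibitem[DKN10]{DKN10}
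I.~Diakonikolas, D.~M.~Kane, and J.~Nelson.
Bounded independence fools degree-2 threshold functions. In \emph{FOCS}, 2010.

\bibitem[DKPZ21]{DKPZ21}
I.~Diakonikolas, D.~M.~Kane, T.~Pittas, and N.~Zarifis.
The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model.
In \emph{COLT}, 2021. arXiv:2102.04401.

\bibitem[DKR23]{DKR23}
I.~Diakonikolas, D.~M.~Kane, and L.~Ren.
Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under
Gaussian marginals. In \emph{ICML}, 2023. arXiv:2302.06512.

\bibitem[DKS17]{DKS17}
I.~Diakonikolas, D.~M.~Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
In \emph{FOCS}, 2017.

\bibitem[DKZ20]{DKZ20}
I.~Diakonikolas, D.~M.~Kane, and N.~Zarifis.
Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals.
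In \emph{NeurIPS}, 2020. arXiv:2006.16200.

\bibitem[Gan02]{Gan02}
M.~I.~Ganzburg.
Limit theorems for polynomial approximation with Hermite and Freud weights.
In \emph{Approximation Theory X}, 2002.

\bibitem[GGK20]{GGK20}
S.~Goel, A.~Gollakota, and A.~Klivans.
Statistical-query lower bounds via functional gradients. In \emph{NeurIPS}, 2020. arXiv:2006.15812.

\bibitem[Kea98]{Kea98}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J.~ACM}, 45(6), 1998.

\bibitem[KK14]{KK14}
A.~Klivans and P.~Kothari.
Embedding hard learning problems into Gaussian space. In \emph{APPROX/RANDOM}, 2014.

\bibitem[KKMS08]{KKMS08}
A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio.
Agnostically learning halfspaces. \emph{SIAM J.~Comput.}, 37(6), 2008.

\bibitem[MR07]{MR07}
D.~Micciancio and O.~Regev.
Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J.~Comput.}, 37(1), 2007.

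\bibitem[SVWX17]{SVWX17}
L.~Song, S.~Vempala, J.~Wilmes, and B.~Xie.
On the complexity of learning neural networks. In \emph{NeurIPS}, 2017. arXiv:1707.04615.

\bibitem[Sz\"o09]{Szo09}
B.~Sz\"or\'enyi.
Characterizing statistical query learning: simplified notions and proofs. In \emph{ALT}, 2009.

\bibitem[Tie23]{Tie23}
S.~Tiegel.
Hardness of agnostically learning halfspaces from worst-case lattice problems.
In \emph{COLT}, 2023. arXiv:2207.14030.

\end{thebibliography}

\appendix

\section{Removing the Logarithms}\label{app:log}

The logarithms come from making every coordinate uniform modulo one. It is enough that a constant
fraction of the coordinates be uniform, and this can be arranged by writing the Gaussian as a mixture
with a uniform component. Diakonikolas and Kane~\cite{DK26} used this mixture, with the same case
distinction as below, to match moments. Here it gives an orthogonal family directly.

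\begin{proposition}\label{prop:sharp}
Let $1\le k\le\sqrt d/192$ and $w=1/(8\sqrt k)$. There are at least $d^{k/2}$ pairwise orthogonal
functions $\R^d\to\{\pm1\}$, each of which equals $1$ on a slab $\{|\dotp{\bv}{\bx}|\le w\}$, with $\bv$
a unit vector, except on a set of probability at most $e^{-k/18}$.
\end{proposition}

\begin{proof}
Let $n=\lfloor d/2\rfloor\ge d/3$, and let $\Phi$ be the distribution function of $\normal(0,1)$. Call
$i\in[n]$ \emph{flat} if $|x_i|\le1/2$ and $\Phi(x_{n+i})\le\phi(1/2)/\phi(x_i)$. The indices are flat
independently, each with probability $\phi(1/2)>1/3$. Given the set $A$ of flat indices,
$x_1,\dots,x_n$ are independent with symmetric densities, and $x_i$ is uniform on $[-1/2,1/2]$ for
$i\in A$. For $S\subseteq[n]$ of size $4k$, and with $s$ the square wave above, define
\[
G_S(\bx)=
\begin{cases}
s\big(\sum_{i\in S}x_i\big)&\text{if }|S\cap A|\ge k,\\[2pt]
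\prod_{i\in S}\sign(x_i)&\text{otherwise.}
\end{cases}
\]
By Hoeffding's inequality, the second case has probability at most $e^{-k/18}$. In the first case,
$G_S=1$ on the slab $|\sum_{i\in S}x_i|\le1/4$, which has half-width $w$.

Suppose that $|S\cap T|<k$, and condition on $A$. If $|S\cap A|\ge k$, choose a flat
$j\in S\setminus T$; otherwise choose any $j\in S\setminus T$. As a function of $x_j$, $G_T$ is constant
and $G_S$ has mean zero. Hence $\E[G_SG_T]=0$.

Finally, a fixed $S$ shares at least $k$ elements with at most a fraction
$2^{4k}(4k/n)^k\le(192k/d)^k\le d^{-k/2}$ of all sets of size $4k$. A greedy choice therefore gives at
least $d^{k/2}$ sets whose pairwise intersections have fewer than $k$ elements.
\end{proof}

For this family, the left sides of~\eqref{eq:slab} and~\eqref{eq:tent} are at least
$4w/3-4e^{-k/18}$ and $w^2/3-2we^{-k/18}$, respectively. Once $k$ exceeds an absolute constant $k_0$,
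these are at least $w$ and $w^2/4$, as before. The two proofs then apply with
$k=\lfloor(64\eps)^{-2}\rfloor$ and $k=\lfloor(2^{21}\eps)^{-1/2}\rfloor$, both of which are at most
$\sqrt d/192$. When $k\le k_0$, we use the targets $\sign(x_i)$ instead. The exponents in
Theorems~\ref{thm:LTF} and~\ref{thm:ReLU} thus improve to $c/\eps^2$ and $c/\sqrt\eps$. The first is the
optimal exponent of~\cite{DKPZ21}.

\end{document}
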